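# Large-Dimensional Robust Linear Discriminant Analysis Under Gross Outliers: A Reversal and a Rank Formula

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularized linear discriminant analysis (LDA) is known to lose nothing on clean large-dimensional data when its sample covariance matrix is replaced by a Maronna M-estimator. We ask whether this replacement can make the classifier less robust, and show that it can. The answer is governed by the largest leverage χ that the estimator allows one sample. If χ > 1, as in ordinary regularized LDA, a vanishing fraction of outliers in uninformative directions has no asymptotic effect, however large they are. If χ < 1, as in the robust classifiers proposed so far, a single such outlier raises the error. The classifier thus resists this outlier exactly when its covariance estimator does not. For several remote outliers we obtain the exact error through a rank formula that depends only on their linear dependencies. In particular, duplicating an outlier can cancel its effect. For outliers in arbitrary directions, chosen independently of the other samples, the ordinary classifier is asymptotically never worse than guessing, whereas the robust one can be. Reusing the covariance weights in the class means removes both defects at no cost on clean data.**

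Index Terms: *Robust estimation, linear discriminant analysis, outliers, leverage, random matrix theory.*

## I. Introduction

Regularized linear discriminant analysis (RLDA) builds a linear rule from two sample means and a shrunken sample covariance matrix [2]. To guard against spurious training data, Auguin, Morales-Jimenez and McKay [1] keep the sample means and replace the covariance by a regularized Maronna M-estimator [3, 4]. They prove that the resulting classifier, M-RLDA, has the same asymptotic error as RLDA on clean Gaussian data when the dimension $N$ and the sample size $n$ grow together. Its behavior under contamination is examined there by simulation.

One might conclude that the replacement is at worst harmless. The sample means are not robust, but they appear in both classifiers. We ask whether this conclusion is right: *are there outliers that RLDA withstands and M-RLDA does not?*

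There are, because two errors cancel in RLDA. An outlier $a$ moves a class mean by about $2a/n$, but it also adds $aa^T/n$ to the covariance. In the estimated metric, the mean moves by only $O(n^{-1/2})$. The outlier costs at most one direction out of $N$, which is negligible unless that direction carries signal. An M-estimator suppresses the change in the covariance and leaves the change in the mean.

We determine when the cancellation is lost and what the loss costs. With $\chi$ the largest leverage that the weight function permits, the results are as follows.

- Under $o(n)$ uninformative outliers, M-RLDA never improves on RLDA. It is immune to all of them if $\chi>1$, and is damaged by one if $\chi<1$ (Theorem 1). The normalization adopted in [1] as a technical convenience forces $\chi<1$.
- Remote outliers shift the decision threshold by an amount given by a rank formula (Theorem 2). For $k$ outliers in one class, in general position in an $r$-dimensional space, the shift is proportional to $\min\{1,(r-k\chi)_+\}$.
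- Over arbitrary outlier directions, the worst asymptotic error is $1/2$ if $\chi>1$ and exceeds $1/2$ if $\chi<1$ (Theorem 3).
- Weighted class means restore the cancellation for every $\chi$ (Theorem 4).

The closest earlier analysis is that of Morales-Jimenez, Couillet and McKay [7], extended to regularized estimators with random outliers in [8]. These works concern covariance estimation with a known mean. The assumptions of [7] limit outliers to norm $O(\sqrt n)$, and for $o(n)$ outliers they exclude the effects found here. That paper also observed that identical outliers receive larger weights than isolated ones. We allow unrestricted norms and contaminated centers, and we compute the classification error.

In fixed dimension, influence functions for robust LDA were derived in [9], and the breakdown of M-estimators of scatter was studied in [10, 11]. Nakayama [12] recently found outlier-induced intercept shifts for the hard-margin support vector machine with $n$ fixed and $N\to\infty$.

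Our control of the clean weights adapts the extremal-weight argument of [13]. Comparing the number of points in a subspace with its dimension is classical in the existence theory of M-estimators [4, 14] and in the theory of principal partitions of matroids [15].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ the positive semidefinite order, $s_{\min}$ the least singular value, $\Phi$ the standard normal distribution function, and $x_+=\max\{x,0\}$. Limits and $o(1)$ terms are in probability. "Bounded", $O(1)$ and "bounded away from zero" refer to deterministic constants and hold with probability tending to one. Since we may pass to almost surely convergent subsequences, compactness arguments are carried out for a fixed realization.

## II. Linear Discriminant Analysis With Outliers

### A. Model

There are two equally likely classes $\mathcal N(\mu_i,C)$ in $\mathbb R^N$, $i=0,1$. All rules below are translation equivariant, so we take $\mu_0=-\mu_1=\mu/2$. The $n_i$ training samples labeled $i$ consist of genuine samples, indexed by $\mathcal J_i$, and outliers, indexed by $\mathcal O_i$:
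$$y_j=\mu_i+x_j\quad(j\in\mathcal J_i),\qquad y_j=\mu_i+a_j\quad(j\in\mathcal O_i).$$
The $x_j$ are i.i.d. $\mathcal N(0,C)$. The family $(a_j)$ is independent of $(x_j)$ and otherwise arbitrary. Write $\mathcal J=\mathcal J_0\cup\mathcal J_1$, $\mathcal O=\mathcal O_0\cup\mathcal O_1$, $k=|\mathcal O|$ and $n=n_0+n_1$. The following assumptions hold throughout.

**Assumption 1.** $N/n\to c\in(0,\infty)$, $n_i/n\to1/2$ and $k/n\to0$.

**Assumption 2.** The eigenvalues of $C$ and the norm $\|\mu\|$ are bounded and bounded away from zero. The spectral distribution of $C$ converges weakly to $\nu$.

Let $L$ be the span of the $a_j$, and $\Pi_L$ the orthogonal projector onto $L$.

**Definition.** The outliers are *uninformative* if $\|\mathbb E\,\Pi_L\|\to0$.

This condition does not restrict their norms. It holds for any configuration turned by a uniformly random rotation, since then $\mathbb E\,\Pi_L\preceq(k/N)I$. It also holds for arbitrary multiples of i.i.d. centered Gaussian vectors with a well-conditioned covariance, or of uniformly chosen coordinate vectors.

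### B. The classifier

Fix $\rho\in(0,1)$ and a continuous, positive, nonincreasing function $u$ on $[0,\infty)$. Assume that $xu(x)$ is nondecreasing, with limit $\phi_\infty\in(0,\infty]$. Let $m_i$ be the average of all samples labeled $i$, and put $\tilde y_j=y_j-m_i$ for those samples. The estimator of [1] solves
$$\hat C=\frac{1-\rho}{n}\sum_{j=1}^n u\Big(\frac1N\tilde y_j^T\hat C^{-1}\tilde y_j\Big)\tilde y_j\tilde y_j^T+\rho I .$$
The factor $1/N$ is the one used in the proofs of [1]. We write $n$ for their $n-2$, which affects no limit.

Setting $\Sigma=\hat C/\rho$ and $f(x)=\frac{1-\rho}{\rho}u(x/\rho)$ gives
$$\Sigma=I+\frac1n\sum_{j=1}^n w_j\tilde y_j\tilde y_j^T,\qquad w_j=f(q_j),\qquad q_j=\frac1N\tilde y_j^T\Sigma^{-1}\tilde y_j. \tag{1}$$
Our results hold for any solution. A test point $y$ is assigned to class 0 when
$$W(y)=\Big(y-\frac{m_0+m_1}2\Big)^T\Sigma^{-1}(m_0-m_1)=v^Ty+t$$
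is positive. The error on clean test data is
$$\epsilon=\frac12-\frac12\left[\Phi\Big(\frac{t+v^T\mu/2}{\sqrt{v^TCv}}\Big)-\Phi\Big(\frac{t-v^T\mu/2}{\sqrt{v^TCv}}\Big)\right]. \tag{2}$$

The leverage of sample $j$ is
$$\frac{w_j}{n}\tilde y_j^T\Sigma^{-1}\tilde y_j=\frac Nn\,q_jf(q_j)\le1. \tag{3}$$
We therefore define the *leverage cap*
$$\chi=\lim_{x\to\infty}c\,xf(x)=(1-\rho)c\,\phi_\infty .$$
RLDA is the case of constant $f$, with $\chi=\infty$. The condition $\phi_\infty\le1/c$ of [1] gives $\chi\le1-\rho$, with equality for the Huber function $u(x)=c^{-1}\min\{1,1/x\}$ used there.

### C. Classification error without outliers

For $b\ge0$, let $\delta(b)$ be the positive solution of
$$\delta=c\int\frac{\lambda\,\nu(d\lambda)}{1+\theta\lambda},\qquad\theta=\frac b{1+b\delta},$$
and put $q(b)=\delta(b)/\big(c(1+b\delta(b))\big)$. As functions of $\theta$, $\delta$ decreases and $\theta\delta$ strictly increases. Moreover,
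$$b=\frac{\theta}{1-\theta\delta},\qquad cq=\delta(1-\theta\delta),\qquad cbq=\theta\delta.$$
Hence $q(b)$ is continuous and decreasing, and $bq(b)$ is strictly increasing. The ratio $f(q(b))/b=qf(q)/(bq)$ therefore decreases strictly from $\infty$ to $0$, so there is a unique $\beta>0$ with
$$\beta=f(q(\beta)). \tag{4}$$
This is the limit of the parameter $\beta_\rho$ of [1].

Let $\hat\mu_i=\mu_i+\bar x_i$ be the average of the genuine samples of class $i$. Put $\tilde x_j=x_j-\bar x_i$ for $j\in\mathcal J_i$, and
$$R=\frac1n\sum_{j\in\mathcal J}\tilde x_j\tilde x_j^T,\qquad A=I+\beta R.$$
By standard Gaussian bounds, $\|R\|$, $\|\bar x_i\|$ and $\max_j\|\tilde x_j\|^2/N$ are $O(1)$. Our benchmark is RLDA with the outliers deleted:
$$W^\circ(y)=\Big(y-\frac{\hat\mu_0+\hat\mu_1}2\Big)^Tv^\circ,\qquad v^\circ=A^{-1}(\hat\mu_0-\hat\mu_1).$$

**Proposition 1** ([5, 6]). *Let $\theta=\beta/(1+\beta\delta(\beta))$ and $T=(I+\theta C)^{-1}$. Then $W^\circ(\mu_i)=(-1)^iG+o(1)$ and $v^{\circ T}Cv^\circ=D+o(1)$, where*
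$$G=\frac12\mu^TT\mu,\qquad D=\frac{\mu^TCT^2\mu+\frac4n\operatorname{Tr}[C^2T^2]}{1-\frac{\theta^2}n\operatorname{Tr}[C^2T^2]}.$$

Both $G$ and $D$ are bounded and bounded away from zero. Define
$$\mathcal E(x,s)=\frac12\Phi\Big(\frac{x-G}{\sqrt{D+s}}\Big)+\frac12\Phi\Big(\frac{-x-G}{\sqrt{D+s}}\Big).$$
The benchmark has error $\epsilon^\circ+o(1)$, where $\epsilon^\circ=\mathcal E(0,0)$.

## III. M-RLDA Under Gross Outliers

### A. An asymptotic equivalent for outliers of any size

The outliers displace the center of class $i$ by approximately
$$d_i=\frac1{n_i}\sum_{j\in\mathcal O_i}a_j .$$
Every genuine residual of that class is displaced too, which adds a rank-one term to the covariance. Accordingly, define
$$M=A+\frac\beta2\sum_{i=0}^1d_id_i^T+\frac1n\sum_{j\in\mathcal O}w_ja_ja_j^T, \tag{5}$$
$$h_j=\frac{w_j}na_j^TM^{-1}a_j,\qquad \ell_i=\frac\beta2d_i^TM^{-1}d_i,\qquad \eta=M^{-1}(d_0-d_1).$$
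The leverages $h_j$ and $\ell_i$ lie in $[0,1]$. Since $M\succeq I$,
$$\|M^{-1}d_i\|^2\le2\ell_i/\beta. \tag{6}$$

**Lemma 1.** *For arbitrary outliers:*

*(i) $\max_{j\in\mathcal J}|w_j-\beta|=o(1)$, and $(1-o(1))M\preceq\Sigma\preceq(1+o(1))M$.*

*(ii) $h_j=c\,q_jf(q_j)+o(1)$ uniformly in $j\in\mathcal O$. Hence $h_j\le\chi+o(1)$, and $h_j\to\chi$ whenever $w_j\to0$.*

*(iii) The coefficients of $W$ are bounded, and*
$$v=M^{-1}(\hat\mu_0-\hat\mu_1)+\eta+o(1),$$
$$t=-\frac12\sum_{i=0}^1(-1)^i(\hat\mu_i+d_i)^TM^{-1}(\hat\mu_i+d_i)+o(1).$$

The proof is in Section VI-A. The approximation in (i) is multiplicative, which is why no bound on the outliers is needed.

**Lemma 2.** *If $\|\Pi_LA^{-1}z\|=o(1)$, then $M^{-1}z=A^{-1}z+o(1)$ and $d_i^TM^{-1}z=o(1)$.*

*Proof.* Write $A^{-1}z=g+g'$ with $g\perp L$ and $g'\in L$, so that $g'=o(1)$. Since $Mg=Ag$, we have $M^{-1}z=g+M^{-1}Ag'$. Both claims follow from $\|A\|=O(1)$, $d_i\perp g$ and (6). □

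**Proposition 2.** *For uninformative outliers,*
$$\epsilon=\mathcal E\Big(\frac{\ell_0-\ell_1}\beta,\ \eta^TC\eta\Big)+o(1). \tag{7}$$

*Proof.* Let $z$ be a bounded vector that depends only on the genuine samples. Given those samples, the expectation of $\|\Pi_LA^{-1}z\|^2$ is at most $\|\mathbb E\,\Pi_L\|\,\|z\|^2$. Thus Lemma 2 applies to $z$.

Taking $z=\hat\mu_0,\hat\mu_1$ in Lemma 1(iii) gives
$$v=v^\circ+\eta+o(1),\qquad t=W^\circ(0)-(\ell_0-\ell_1)/\beta+o(1).$$
Taking $z=\mu$ and $z=Cv^\circ$ gives $\eta^T\mu=o(1)$ and $\eta^TCv^\circ=o(1)$. By Proposition 1,
$$W(\mu_i)=(-1)^iG-(\ell_0-\ell_1)/\beta+o(1),\qquad v^TCv=D+\eta^TC\eta+o(1).$$
Substitution in (2) gives (7). □

### B. The reversal

We first evaluate $\ell_0$ and $\eta$ for one outlier, possibly repeated, of any size and direction.

**Proposition 3.** *Let the outliers be $k$ copies of one vector $a$ in class 0, with $k$ fixed. Put $\zeta=\frac\beta2d_0^TA^{-1}d_0$. Then*
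$$\ell_0=(1-k\chi)_+\frac{\zeta}{1+\zeta}+o(1),\qquad\eta=(1-k\chi)_+\frac{A^{-1}d_0}{1+\zeta}+o(1). \tag{8}$$
*Write $M=A+p\,aa^T$ and $\tau=(1+p\,a^TA^{-1}a)^{-1}$. If $\|a\|^2/n\to\infty$, then*
$$\tau(1+\zeta)\to(1-k\chi)_+. \tag{9}$$

*Proof.* Since $M^{-1}a=\tau A^{-1}a$, we have $\ell_0=\tau\zeta$ and $\eta=\tau A^{-1}d_0$. If $\|a\|^2=O(n)$, then $d_0\to0$ and (8) is immediate. Since $\|A^{-1}d_0\|/(1+\zeta)$ is bounded, it remains to prove (9).

Let $w$ be the common weight of the copies, and put $h=\sum_{j\in\mathcal O}h_j=\tau kw\,a^TA^{-1}a/n$. By (5),
$$1-h=\tau(1+\zeta),\qquad\frac h{1-h}=\frac{kw\,a^TA^{-1}a/n}{1+\zeta}.$$
Pass to a subsequence on which $w$ converges. If the limit is zero, then $h\to k\chi$ by Lemma 1(ii). Otherwise, the last ratio is at least a constant times $\min\{\|a\|^2/n,\,n\}$, so $h\to1$. As $h\le\min\{1,k\chi\}+o(1)$, the limit is $\min\{1,k\chi\}$ in both cases. □

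**Theorem 1** (Reversal). *Let the outliers be uninformative.*

*(a) If $\chi>1$, and in particular for RLDA, then $\epsilon=\epsilon^\circ+o(1)$.*

*(b) For every $u$, $\epsilon\ge\epsilon^\circ-o(1)$. Thus M-RLDA asymptotically never improves on RLDA with the same $\beta$ trained on the same contaminated sample.*

*(c) Let there be a single outlier $a$, with $\|a\|/n$ bounded away from zero. If $\chi\ge1$, then $\|\hat C\|\to\infty$ and $\epsilon=\epsilon^\circ+o(1)$. If $\chi<1$, then $\epsilon-\epsilon^\circ$ is bounded away from zero, although $\|\hat C\|=O(1)$ whenever $\|a\|=O(n)$.*

*Proof.* (a) Choose $x_*$ with $c\,x_*f(x_*)>1$. For large $n$, (3) forces $q_j<x_*$, so $w_j\ge f(x_*)$ for every $j$. For any $g\in\mathbb R^N$, the Cauchy–Schwarz inequality gives
$$(g^Td_i)^2\le\frac k{n_i^2}\sum_{j\in\mathcal O_i}(g^Ta_j)^2\le\frac{kn}{n_i^2f(x_*)}\,g^TMg .$$
With (6), this shows that, for arbitrary outliers,
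$$\ell_i=O(k/n),\qquad\eta=o(1). \tag{10}$$
Now apply (7).

(b) Since $G>0$, differentiation shows that $\mathcal E(x,s)$ is strictly increasing in $|x|$. Also, $\mathcal E(0,s)$ is increasing in $s$. Apply (7).

(c) By symmetry, let the outlier be in class 0. Here $\zeta$ is bounded away from zero. If $\chi<1$, so is $\ell_0$, by (8). The strict monotonicity in (b) then gives a gap, which is uniform because all parameters range over compact sets. If $\chi\ge1$, then $\ell_0$ and $\eta$ tend to zero by (8).

Finally, $\|\hat C\|$ has the same order as $\|M\|$, and hence as $1/\tau$. The claims about it follow from (9). □

*Remark 1.* Tyler's function $u(x)=1/(cx)$ is unbounded, but the single-outlier results extend to it when $1-\rho<c$. In that case $cbq(b)=1-\rho$ has a solution $\beta$. Truncate $f$ at a level above $\beta$. The genuine weights tend to $\beta$. If $\|a\|^2/n\to\infty$, the outlier's weight tends to zero, by the proof of Proposition 3. The truncation is therefore eventually inactive, and the solution also solves Tyler's equation.

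### C. A rank formula for remote outliers

Let $\chi<1$. Fix $k$ nonzero vectors $\alpha_j\in\mathbb R^r$, and embed them by a sequence of $N\times r$ matrices $U$:
$$a_j=U\alpha_j,\qquad s_{\min}(U)/n\to\infty. \tag{11}$$
The singular values of $U$ may diverge at different rates. Put $\sigma_i=\sum_{j\in\mathcal O_i}\alpha_j$. For subspaces $V$ and subsets $S$ of $\mathbb R^r$, define
$$F(V)=\dim V-\chi\,\#\{j:\alpha_j\in V\},\qquad\Lambda(S)=\min_{V\supseteq S}F(V)-\min_VF(V).$$

**Theorem 2** (Rank formula). *Under (11),*
$$\eta\to0,\qquad\ell_0+\ell_1\to\Lambda(\sigma_0,\sigma_1),\qquad\ell_i\le\Lambda(\sigma_i)+o(1).$$
*Suppose that the spans of $(\alpha_j)_{j\in\mathcal O_0}$ and $(\alpha_j)_{j\in\mathcal O_1}$ meet only in $0$, as happens when one class is clean. Then $\ell_i\to\Lambda(\sigma_i)$. If the outliers are also uninformative,*
$$\epsilon=\mathcal E\Big(\frac{\Lambda(\sigma_0)-\Lambda(\sigma_1)}\beta,\,0\Big)+o(1). \tag{12}$$

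Only the linear dependencies among the $\alpha_j$ and $\sigma_i$ enter (12). The function $u$ enters only through $\beta$ and $\chi$.

*Proof. Step 1: reduction to $\mathbb R^r$.* Put
$$\tilde U=U/n,\qquad B=(\tilde U^TA^{-1}\tilde U)^{-1},\qquad p_j=nw_j,\qquad s_i=\frac\beta2\Big(\frac n{n_i}\Big)^2\to2\beta,$$
$$K=B+\sum_{j\in\mathcal O}p_j\alpha_j\alpha_j^T+\sum_{i=0}^1s_i\sigma_i\sigma_i^T .$$
Then $M=A+\tilde U(K-B)\tilde U^T$, so $MA^{-1}\tilde UB=\tilde UK$. Hence $M^{-1}\tilde U=A^{-1}\tilde UBK^{-1}$ and $\tilde U^TM^{-1}\tilde U=K^{-1}$. With $g_i=K^{-1}\sigma_i$, and using $A^{-2}\preceq A^{-1}$, we obtain
$$h_j=p_j\alpha_j^TK^{-1}\alpha_j,\qquad\ell_i=s_i\sigma_i^TK^{-1}\sigma_i,\qquad\|M^{-1}d_i\|^2\le(n/n_i)^2g_i^TBg_i. \tag{13}$$
Also $\|B\|\le\|A\|\,n^2/s_{\min}(U)^2\to0$.

Pass to a subsequence on which all $h_j$ and $\ell_i$ converge and each $p_j$ converges in $[0,\infty]$. In Steps 2 and 3, $h_j$ and $\ell_i$ denote the limits.

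*Step 2: leverage within a subspace.* If $0\preceq H\preceq K$, then $\operatorname{Tr}[HK^{-1}]\le\operatorname{rank}H$. Thus every subspace $V$ satisfies
$$\sum_{j:\,\alpha_j\in V}h_j+\sum_{i:\,\sigma_i\in V}\ell_i\le\dim V. \tag{14}$$
On the other hand, $K\preceq H+\|K-H\|I$. So $\operatorname{Tr}[HK^{-1}]-\operatorname{rank}H\to0$ whenever $\|K-H\|$ is negligible relative to the least nonzero eigenvalue of $H$. We use this for two choices of $H$.

- Let $H_0$ be the sum of the terms $p_j\alpha_j\alpha_j^T$ with $p_j\to\infty$. Its nonzero eigenvalues diverge, while $K-H_0$ is bounded.
- Let $H_1$ be the sum of the terms with $\lim p_j>0$ and of both terms $s_i\sigma_i\sigma_i^T$. Its nonzero eigenvalues are bounded away from zero, while $K-H_1\to0$.

Their ranges $V_0\subseteq V_1$ are fixed subspaces, and equality holds in (14) for both.

*Step 3: counting.* By Lemma 1(ii), each deficit $\chi-h_j$ is nonnegative. If $\alpha_j\notin V_0$, then $p_j$ is bounded, so $w_j\to0$ and the deficit is zero. Let $\Delta$ be the sum of all deficits. Then (14) implies
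$$\sum_{i:\,\sigma_i\in V}\ell_i\le F(V)+\Delta. \tag{15}$$
Equality holds for $V_0$ and $V_1$, because both contain every $\alpha_j$ with a nonzero deficit.

The terms of $H_0$ alone contribute $\dim V_0$ to (14). Hence the left side of (15) vanishes at $V_0$. Since that side is always nonnegative, $\min_VF(V)=F(V_0)=-\Delta$. Now (15) gives $\ell_i\le\Lambda(\sigma_i)$ and $\ell_0+\ell_1\le\Lambda(\sigma_0,\sigma_1)$. The last inequality is an equality, because $V_1$ contains $\sigma_0$ and $\sigma_1$.

Suppose that the two spans $E_0,E_1$ meet only in $0$. Then $F(V)\ge F(V\cap E_0)+F(V\cap E_1)$, with equality when $V$ is the sum of these intersections. The minimizations therefore split, and $\Lambda(\sigma_0,\sigma_1)=\Lambda(\sigma_0)+\Lambda(\sigma_1)$. This forces $\ell_i=\Lambda(\sigma_i)$.

*Step 4: the direction.* Let $g_*\in V_1$ solve $H_1g_*=\sigma_i$. This vector is bounded and maximizes $2\sigma_i^Tg-g^TH_1g$, whereas $g_i$ maximizes $2\sigma_i^Tg-g^TKg$. Adding the two optimality inequalities yields
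$$g_i^TBg_i\le g_i^T(K-H_1)g_i\le g_*^T(K-H_1)g_*\to0.$$
By (13), $\eta\to0$.

The asserted limits do not depend on the subsequence. Finally, (12) follows from Proposition 2. □

**Corollary 1.** *Under (11), let all outliers be in class 0, and let any $r$ of the vectors $\alpha_1,\dots,\alpha_k,\sigma_0$ be linearly independent, where $r\le k$. Then*
$$\ell_0\to\min\{1,(r-k\chi)_+\}.$$

*Proof.* A proper subspace $V$ contains at most $\dim V$ of the $\alpha_j$, and at most $\dim V-1$ if it contains $\sigma_0$. The two minima defining $\Lambda(\sigma_0)$ are therefore $\min\{1,r-k\chi\}$ and $\min\{0,r-k\chi\}$. □

Identical outliers give $(1-k\chi)_+$, so $\lceil1/\chi\rceil$ copies of a harmful outlier are harmless. Linearly independent outliers give $\min\{1,k(1-\chi)\}$. The latter formula remains valid for growing $k$, and much smaller outliers then suffice.

**Proposition 4.** *Let $\chi<1$, let all outliers be in class 0, and let $U$ have columns $a_j$. If $k\to\infty$ and $\sqrt k\,s_{\min}(U)/n\to\infty$, then $\ell_0\to1$ and $\eta\to0$.*

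*Proof.* Use Step 1 with the canonical basis of $\mathbb R^k$ as the $\alpha_j$. Then $\|B\|=o(k)$ and $K=K_0+s_0\mathbf 1\mathbf 1^T$, where $K_0=B+\operatorname{diag}(p_j)$. Since $[K^{-1}]_{jj}\ge1/K_{jj}$,
$$\chi+o(1)\ge h_j\ge\frac{p_j}{\|B\|+p_j+s_0}$$
uniformly in $j$. Thus $\max_jp_j=O(\|B\|+1)$, and $\gamma=\mathbf 1^TK_0^{-1}\mathbf 1\ge k/\|K_0\|\to\infty$. The Sherman–Morrison formula gives
$$\ell_0=\frac{s_0\gamma}{1+s_0\gamma}\to1,\qquad g_0^TBg_0\le\frac\gamma{(1+s_0\gamma)^2}\to0 .$$
The claim about $\eta$ follows from (13). □

For example, i.i.d. outliers $a_j\sim\mathcal N(0,s^2I)$ qualify when $k\to\infty$ and $s^2k/n\to\infty$. For a suitable $k=o(n)$, their norms need exceed those of the genuine samples only by an arbitrarily slowly growing factor.

### D. Outliers in arbitrary directions

We now drop the requirement that the outliers be uninformative. They may depend on $\mu$ and $C$, though not on the genuine samples.

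**Theorem 3** (Worst case).

*(a) If $\chi>1$, then $\epsilon\le1/2+o(1)$. The bound is attained by one outlier parallel to $\mu$ with $\|a\|^2/n\to\infty$.*

*(b) If $\chi<1$, the single outlier $a=-2n_0\mu$ in class 0 makes $\epsilon-1/2$ positive and bounded away from zero.*

*(c) If $k$ is fixed, $k\chi<1$ and $\max_j\|a_j\|=o(n)$, then $1/2-\epsilon$ is positive and bounded away from zero.*

*Proof.* The vector $\xi=\bar x_0-\bar x_1$ is centered Gaussian with covariance of norm $O(1/n)$, and it is independent of $A$ and $L$. Hence $\mathbb E\|\Pi_LA^{-1}\xi\|^2=O(k/n)$ and $\mu^TA^{-1}\xi=o(1)$. Lemma 1(iii) and Lemma 2 with $z=\xi$ give
$$v^T\mu=\mu^TM^{-1}\mu+\eta^T\mu+o(1),\qquad v^T\xi=\xi^TA^{-1}\xi+o(1). \tag{16}$$
Since $\|\xi\|^2=\frac4n\operatorname{Tr}C+o(1)$, the second relation shows that $\|v\|$ is bounded away from zero. As $v$ and $t$ are bounded, (2) shows that $1/2-\epsilon$ equals $v^T\mu$ times a positive factor that is bounded and bounded away from zero.

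(a) By (10) and (16), $v^T\mu\ge-o(1)$. For the stated outlier, $M^{-1}\mu=\tau A^{-1}\mu\to0$ by (9), so $v^T\mu\to0$.

(b) Here $d_0=-2\mu$, so $v^T\mu=-\tau\,\mu^TA^{-1}\mu+o(1)$. By (9), $\tau$ is bounded away from zero.

(c) Here $d_i\to0$, so $\ell_i\to0$ and $\eta\to0$. Apply the inequality $gg^T\preceq(g^TM^{-1}g)M$ to each rank-one term of (5), in the manner of [11, Theorem 4.1]. This gives
$$(1-k\chi-o(1))M\preceq A. \tag{17}$$
Thus $\mu^TM^{-1}\mu$ is bounded away from zero, and (16) applies. □

Parts (a) and (c) identify a range in which the M-estimator does help. One outlier along $\mu$, with $\sqrt n\ll\|a\|\ll n$, reduces RLDA to guessing but leaves M-RLDA better than guessing. At the scale $n$, part (b) reverses the comparison.

### E. Restoring the cancellation

Replace the sample means, both in (1) and in $W$, by
$$m_i=\frac1{\omega_i}\sum_{j\in\mathcal J_i\cup\mathcal O_i}w_jy_j,\qquad\omega_i=\sum_{j\in\mathcal J_i\cup\mathcal O_i}w_j. \tag{18}$$
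This is a pooled, regularized form of Maronna's simultaneous estimator of location and scatter [3]. A solution exists by Brouwer's theorem. Indeed, if $\mathsf d$ is the diameter of the sample, the map $(w_j)\mapsto(f(q_j))$ sends $[f(\mathsf d^2/N),f(0)]^n$ continuously into itself. The same argument covers the unweighted means.

**Theorem 4.** *With the centers (18), the following hold for every $u$.*

*(a) On clean data, and under uninformative outliers, $\epsilon=\epsilon^\circ+o(1)$.*

*(b) Under arbitrary outliers, $\epsilon\le1/2+o(1)$.*

*(c) If $k$ is fixed and $k\chi<1$, then $\|\hat C\|=O(1)$, and $1/2-\epsilon$ is positive and bounded away from zero, whatever the sizes and directions of the outliers.*

*Proof.* Redefine $d_i=\omega_i^{-1}\sum_{j\in\mathcal O_i}w_ja_j\in L$. Section VI-A proves Lemma 1 in this case too. Lemma 2, Proposition 2 and (16) follow as before.

By Lemma 1(i), $\omega_i/n\to\beta/2$. For every $g$,
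$$(g^Td_i)^2\le\frac{kf(0)}{\omega_i^2}\sum_{j\in\mathcal O_i}w_j(g^Ta_j)^2\le\frac{knf(0)}{\omega_i^2}\,g^TMg.$$
Hence (10) now holds for every $\chi$. Part (a) follows from (7), and part (b) from (16). The derivation of (17) uses only $\ell_i\to0$ and Lemma 1(ii), so it also gives part (c). □

## IV. A Numerical Example

Take $C=I$, $c=1/2$, $\|\mu\|=3$, the Huber function of [1], and $\rho=0.9$. Then $\chi=0.1$, $\beta=2/9$, $G\approx3.739$ and $D\approx7.705$. The clean error is 8.9%, close to its infimum of 8.7% over all $\beta$.

The table lists limiting errors for remote uninformative outliers in class 0. The entries are evaluations of Theorems 1, 2 and 4, not simulations.

| Outliers | $\lim\ell_0$ | M-RLDA | RLDA | M-RLDA with (18) |
|---|---|---|---|---|
| None | 0 | 8.9% | 8.9% | 8.9% |
| One | 0.9 | 27.4% | 8.9% | 8.9% |
| Two, linearly independent | 1 | 30.5% | 8.9% | 8.9% |
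| Five, identical | 0.5 | 15.6% | 8.9% | 8.9% |
| Ten, identical | 0 | 8.9% | 8.9% | 8.9% |

The size of the damage depends on $\rho$. In this example the clean error approaches its infimum as $\rho\uparrow1$. The threshold shift $\rho/\beta$ caused by one outlier then diverges, and the limiting error of M-RLDA approaches $1/2$. By Theorem 1(c), no fixed $\rho$ removes the loss.

## V. Conclusions

In large dimensions, the sample mean and the sample covariance protect RLDA from each other's errors. Capping the leverage of a sample below one removes this protection. The resulting loss is explicit for a repeated outlier of any size, and is given by a rank formula for remote configurations. Using the same weights for location and scatter keeps the clean-data equivalence of [1], recovers the immunity of RLDA, and retains better-than-chance accuracy against fewer than $1/\chi$ outliers in arbitrary directions.

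The analysis assumes Gaussian genuine samples, balanced classes, a fixed $\rho$, and $o(n)$ outliers independent of the genuine samples. It does not conflict with the gains reported in [1] for a positive fraction of contaminated samples. For the original classifier, we have settled the boundary case $\chi=1$ only for a fixed number of identical outliers.

## VI. Appendix

### A. Proof of Lemma 1

We treat the sample means and the weighted means (18) together. The argument applies to every deterministic sequence of outliers. Its conclusions are therefore uniform over such sequences, and extend to random outliers by conditioning. We use the following standard estimate, proved in Section VI-B.

**Lemma 3.** *If $\Pi$ is a deterministic orthogonal projector of rank $N-o(N)$, then*
$$\sup_{0\le b\le f(0)}\ \max_{j\in\mathcal J}\Big|\frac1N\tilde x_j^T\Pi(I+b\Pi R\Pi)^{-1}\Pi\tilde x_j-q(b)\Big|\to0 .$$

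Put $e_i=m_i-\hat\mu_i$. Then $\tilde y_j=\tilde x_j-e_i$ for $j\in\mathcal J_i$, and $\tilde y_j=a_j-\bar x_i-e_i$ for $j\in\mathcal O_i$. The $\tilde x_j$ sum to zero in each class, so
$$\frac1n\sum_{j\in\mathcal J}\tilde y_j\tilde y_j^T=R+\sum_{i=0}^1\frac{|\mathcal J_i|}ne_ie_i^T. \tag{19}$$
Let $w_-$ and $w_+$ be the least and greatest genuine weights. Both lie in $(0,f(0)]$.

*Step 1: an upper bound on the genuine distances.* For large $n$, (19) gives
$$\Sigma\succeq I+w_-R+\frac{w_-}3\sum_ie_ie_i^T.$$
Hence $e_i^T\Sigma^{-1}e_i\le3/w_-$. By the triangle inequality and Lemma 3 with $\Pi=I$,
$$\sqrt{q_j}\le\sqrt{q(w_-)}+\sqrt{3/(Nw_-)}+o(1) \tag{20}$$
uniformly in $j\in\mathcal J$. In particular, $q_j\le\kappa+6/(Nw_-)$ for a constant $\kappa>0$.

Apply this to the index attaining $w_-$. The monotonicity of $f(x)$ and of $xf(x)$ gives
$$w_-\ge\frac{\kappa f(\kappa)}{\kappa+6/(Nw_-)},\qquad\text{that is,}\qquad w_-\ge f(\kappa)-\frac6{\kappa N}.$$
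Thus $w_-$ is bounded away from zero. Returning to (20), we obtain
$$w_-\ge f(q(w_-))-o(1). \tag{21}$$

*Step 2: the centers.* For sample means, $e_i-d_i=-|\mathcal O_i|\bar x_i/n_i$. For weighted means,
$$e_i-d_i=\frac1{\omega_i}\Big(\sum_{j\in\mathcal J_i}(w_j-\beta)\tilde x_j-\sum_{j\in\mathcal O_i}w_j\bar x_i\Big).$$
Here $\omega_i\ge nw_-/3$, and the first sum has norm at most $n\|R\|^{1/2}\max_{j\in\mathcal J}|w_j-\beta|$. In both cases,
$$\|e_i-d_i\|=O\Big(\max_{j\in\mathcal J}|w_j-\beta|+\frac kn\Big)=O(1). \tag{22}$$

*Step 3: a lower bound on the genuine distances.* We claim that, uniformly in $g\perp L$,
$$g^T\Sigma g\le(1+o(1))\,g^T(I+w_+R)g. \tag{23}$$
For sample means, $|g^Te_i|=o(1)\|g\|$, and the outliers contribute $O(k/n)\|g\|^2$ to $g^T\Sigma g$. The claim then follows from (19).

For weighted means, $g^Tm_i$ minimizes $x\mapsto\sum_jw_j(g^Ty_j-x)^2$, where the sum runs over class $i$. Replacing $m_i$ by $\hat\mu_i$ can therefore only increase $g^T\Sigma g$. After this replacement, the genuine samples contribute at most $w_+g^TRg$, and the outliers contribute $O(k/n)\|g\|^2$. This proves (23).

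Let $\Pi=I-\Pi_L$. In the identity $y^T\Sigma^{-1}y=\max_g(2g^Ty-g^T\Sigma g)$, restrict the maximum to $g\perp L$. By (23),
$$q_j\ge(1-o(1))\frac1N\tilde y_j^T\Pi(I+w_+\Pi R\Pi)^{-1}\Pi\tilde y_j .$$
For $j\in\mathcal J_i$, (22) and $\Pi d_i=0$ give $\|\Pi\tilde y_j-\Pi\tilde x_j\|=O(1)$. Lemma 3 now yields $q_j\ge q(w_+)-o(1)$ uniformly in $j\in\mathcal J$. Hence
$$w_+\le f(q(w_+))+o(1). \tag{24}$$

The continuous function $b-f(q(b))$ is negative for $b<\beta$ and positive for $b>\beta$. Thus (21) and (24) imply $w_\pm\to\beta$. By (22), $e_i=d_i+o(1)$.

*Step 4: the matrix.* By (19) and Step 3, $\Sigma$ lies between $(1-o(1))\Sigma'$ and $(1+o(1))\Sigma'$, where
$$\Sigma'=A+\frac\beta2\sum_ie_ie_i^T+\frac1n\sum_{j\in\mathcal O}w_j\tilde y_j\tilde y_j^T.$$
For every $g\in\mathbb R^N$, the Euclidean triangle inequality gives
$$\Big(\sqrt{g^T\Sigma'g}-\sqrt{g^TMg}\Big)^2\le\frac\beta2\sum_i\big(g^T(e_i-d_i)\big)^2+\frac{kf(0)}n\sum_i\big(g^T(\bar x_i+e_i)\big)^2 .$$
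Since $\|g\|^2\le g^TMg$ and $(g^Td_i)^2\le(2/\beta)g^TMg$, the right side is $o(1)\,g^TMg$, uniformly in $g$. This proves (i).

*Step 5: leverages and coefficients.* For $j\in\mathcal O_i$, the difference $a_j-\tilde y_j=\bar x_i+e_i$ is bounded in the norm $z\mapsto\|M^{-1/2}z\|$. By (i) and (3),
$$\sqrt{h_j}=(1+o(1))\sqrt{\tfrac Nn\,q_jf(q_j)}+O(n^{-1/2}).$$
This proves (ii), since $w_j\to0$ forces $q_j\to\infty$.

Finally, (i) gives $\Sigma^{-1}=M^{-1/2}(I+E)M^{-1/2}$ with $\|E\|=o(1)$. We also have $m_i=\hat\mu_i+d_i+o(1)$, $\|M^{-1/2}m_i\|=O(1)$ and $\|M^{-1/2}\|\le1$. Substituting in
$$v=\Sigma^{-1}(m_0-m_1),\qquad t=-\tfrac12\big(m_0^T\Sigma^{-1}m_0-m_1^T\Sigma^{-1}m_1\big)$$
proves (iii). □

### B. Proof of Lemma 3

The matrix $C'=\Pi C\Pi$ differs from $C$ by rank $o(N)$, so its spectral distribution converges to $\nu$. Fix $b$ and put $Q=(I+b\Pi R\Pi)^{-1}$.

For $j\in\mathcal J_i$, an orthogonal transformation of the samples within each class gives
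$$n\,\Pi R\Pi=\sum_{l=1}^{n-k-2}z_lz_l^T,\qquad\Pi\tilde x_j=(1-1/|\mathcal J_i|)^{1/2}z_1,$$
with $z_l$ i.i.d. $\mathcal N(0,C')$. For such a Wishart matrix, with $\|C'\|$ bounded, the deterministic equivalent of the resolvent [16] gives $\frac1n\operatorname{Tr}[C'Q]\to\delta(b)$.

Let $Q_1$ be $Q$ with the term $z_1z_1^T$ removed, and put $\gamma_j=z_1^TQ_1z_1/n$. The Sherman–Morrison formula gives
$$\frac1nz_1^TQz_1=\frac{\gamma_j}{1+b\gamma_j}.$$
The matrix $Q_1$ is independent of $z_1$ and has norm at most one. By concentration of Gaussian quadratic forms, any fixed deviation of $\gamma_j$ from $\frac1n\operatorname{Tr}[C'Q_1]$ has exponentially small probability. Also $|\operatorname{Tr}[C'(Q_1-Q)]|\le\|C\|$. A union bound gives $\max_j|\gamma_j-\delta(b)|\to0$, which proves the claim for fixed $b$.

The quadratic forms in the lemma are Lipschitz in $b$, with constant $\|R\|\max_j\|\tilde x_j\|^2/N=O(1)$. Since $q$ is continuous, a finite grid gives uniformity. □
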